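# Sharp Thresholds for Updating All Activations of a Lifted Proximal Operator Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective of the lifted proximal operator machine (LPOM) is convex in the activations of one layer at a time. We determine when the activations of *all* layers can be optimized together, for fixed weights, the least-square loss, and any non-affine, non-decreasing Lipschitz activation function. For every depth, every choice of penalty parameters and every set of spectral norm bounds on the weights, a test on tridiagonal matrices gives a dichotomy. The problem is either convex for all networks within the bounds, or NP-hard to approximate within some constant factor.

For ReLU with equal penalty parameters, the picture is as follows. The critical norm of LPOM tends to $1/2$ as the depth grows. For any $s\in[1/2,1)$, a shifted penalty is jointly convex up to norm $s$ at every depth, stays block multi-convex and smooth in the weights, and adds no variables. It is within a factor $1/(2-2s)$ of LPOM, and no convex function does better uniformly in the depth. Above norm $1$, *every* element-wise penalty satisfying two mild conditions is NP-hard to approximate within any given constant factor once the depth is large enough. In the convex cases we give a layer-parallel iteration that finds the global minimum.

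## 1 Introduction

Lifted methods train a feed-forward network by treating its activations as variables and penalizing their deviation from the forward pass. They alternate between updating the activations and updating the weights. Li, Fang, and Lin (2018) introduced the lifted proximal operator machine (LPOM), whose penalty vanishes exactly on the forward pass and makes the objective convex in each layer's weights and in each layer's activations. They also proved that a fixed-point iteration solves the subproblem of one hidden layer when a certain quantity $\rho$, which grows with the square of the weights, is below one.

With the activations fixed, the weight subproblems decouple, so all weights can be updated optimally at once. The activation subproblems do not decouple. Solving each of them need not solve the activation update as a whole. We ask how far block multi-convexity can be strengthened in this direction, first for LPOM and then for any other penalty.

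Let the slopes of the activation function have infimum $\alpha$ and supremum $\beta$. For this summary, take equal penalty parameters and weight matrices of spectral norm at most $s$. Our results are as follows.

- **An exact threshold for LPOM.** At each depth, the activation update is either always convex or NP-hard to approximate, and we give the exact boundary (Theorem 1). It is convex at all depths if and only if $s\le 1/(\beta+\sqrt{\beta(\beta-\alpha)})$. When $\alpha=0$, hardness starts at $\rho=1/4$ in deep networks, well inside the range where every single-layer iteration converges.
- **A better formulation.** For any $s<1/\beta$, a shifted LPOM penalty is jointly convex in the activations at all depths and keeps block multi-convexity (Theorem 3). For ReLU, its distortion relative to LPOM is exactly optimal as the depth grows (Theorem 4).
- **A barrier for all penalties.** For $s>1/\beta$, no element-wise penalty satisfying conditions (H1) and (H2) below admits an efficient constant-factor approximation at all depths, unless P = NP (Theorem 5).
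- **A solver.** In the convex cases, a damped parallel form of the LPOM iteration converges to the global minimum (Theorem 6).

All results concern the activation update with the weights fixed. The lower bounds are worst-case statements, and we make no claim about the convergence of the outer training loop.

## 2 Related Work

Consider one sample $x_0$ with label $L$. A network with $N$ layers has activations $x=(x_1,\dots,x_N)$ and pre-activations $y_i=W_ix_{i-1}+b_i$. The forward pass imposes $x_i=\phi(y_i)$. A lifted method replaces these constraints by

$$F_h(x)=\tfrac12\|x_N-L\|^2+\sum_{i=1}^N\mu_i\,h(x_i,y_i),\qquad \mu_i>0, \tag{1}$$

where a scalar function applied to vectors is summed over coordinates if it is a penalty or potential, and acts element-wise if it is an activation function. A batch decouples into problems of this form.

Carreira-Perpiñán and Wang (2014) used $h=\frac12(x-\phi(y))^2$, which is generally not convex even in one layer. Zhang and Brand (2017) and Askari et al. (2018) used, for ReLU, $h=\frac12(x-y)^2$ with $x\ge0$. This is jointly convex in the activations, but it does not vanish on the forward pass. Zach and Estellers (2019) recover the forward pass from such energies in the limit of weak feedback, and they note that the LPOM energy is nonconvex.

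LPOM uses

$$B(x,y)=\tilde f(x)+\tilde g(y)-xy,\qquad \tilde g(y)=\int_0^y\phi,\qquad \tilde f=\tilde g^*, \tag{2}$$

where $^*$ is the convex conjugate and the additive constant is chosen so that $\min B=0$. The same penalty underlies Fenchel lifted networks (Gu, Askari, and El Ghaoui 2020) and lifted Bregman training (Wang and Benning 2023). See Wang et al. (2025) for a survey. These works establish and use convexity block by block. We know of no earlier exact criterion or lower bound for the joint activation update.

NP-hardness is known for verifying ReLU networks (Katz et al. 2017) and for training a single ReLU (Goel et al. 2021). In those problems the inputs or the weights are free. In (1) both are fixed, and the question is the exact norm at which hardness begins.

We borrow several ideas. Coupling two-state gadgets weakly to encode Max-Cut is familiar from computational phase transitions (Sly 2010). Our shift is the loop transformation of feedback theory (Desoer and Vidyasagar 1975). Its limiting case for ReLU is the complementarity product used by Raghunathan, Steinhardt, and Liang (2018), and a related monotonicity condition appears in equilibrium networks (Winston and Kolter 2020). Our solver is a Bregman gradient method, analyzed as in Bauschke, Bolte, and Teboulle (2017) and Lu, Freund, and Nesterov (2018).

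## 3 Joint Convexity of LPOM

### Basic Properties

Throughout, $\phi:\mathbb R\to\mathbb R$ is non-decreasing, Lipschitz and not affine. Let $\alpha$ and $\beta$ be the infimum and supremum of its difference quotients, so $0\le\alpha<\beta$. Then $\tilde g$ is $\alpha$-strongly convex and $\beta$-smooth, and $\tilde f$ is $1/\beta$-strongly convex. Write $F=F_B$ and $\|x\|_\mu^2=\sum_i\mu_i\|x_i\|^2$. The *gain* of a network is

$$\max_{i\ge2}\sqrt{\mu_i/\mu_{i-1}}\;\|W_i\|_2 .$$

Smoothness of $\tilde g$ gives $0\le B(x,y+d)\le B(x,y)+\langle\phi(y)-x,d\rangle+\frac\beta2\|d\|^2$. Minimizing over $d$ gives the first inequality below, and substituting it back gives the second:

$$B(x,y)\ge\frac{\|x-\phi(y)\|^2}{2\beta},\qquad \sqrt{B(x,y+d)}\le\sqrt{B(x,y)}+\sqrt{\beta/2}\,\|d\|. \tag{3}$$

Let $\bar x$ be the forward pass. Since $\|x_i-\bar x_i\|\le\|x_i-\phi(y_i)\|+\beta\|W_i\|_2\|x_{i-1}-\bar x_{i-1}\|$, a network of gain at most $s$ satisfies

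$$\|x-\bar x\|_\mu^2\le C_0F(x), \tag{4}$$

where $C_0$ depends only on $\beta$, $s$ and $N$. If $\beta s<1$, we may take $C_0=2\beta/(1-\beta s)^2$. In particular, $F$ attains its minimum.

In hardness statements, $\phi$, $N$, the $\mu_i$ and the norm bounds are fixed. The input is a network of arbitrary width with rational weights, biases and label.

### The Exact Threshold

For $w=(w_2,\dots,w_N)$, define the symmetric tridiagonal matrix $T(w)$ by

$$t^TT(w)t=t_N^2+\sum_{i=1}^N\frac{\mu_i}{\beta}t_i^2+\sum_{i=2}^N\mu_i\left(\alpha w_i^2t_{i-1}^2-2w_it_{i-1}t_i\right). \tag{5}$$

**Theorem 1.** *Fix $N\ge2$, the $\mu_i$, and $s_2,\dots,s_N>0$. Consider the networks with $\|W_i\|_2\le s_i$.*

*(a) If $T(w)\succeq0$ for all $w\in\prod_i[0,s_i]$, then $F$ is convex for each of these networks.*

*(b) Otherwise, $F$ is nonconvex for one of them, and for some $\delta>0$ it is NP-hard to approximate $\min F$ within a factor $1+\delta$. This holds even under the stronger bounds $\||W_i|^T|W_i|\|_\infty\le s_i^2$.*

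Here $|W|$ is the entry-wise absolute value and $\|\cdot\|_\infty$ is the largest absolute row sum.

*Proof of (a).* Subtract from $F$ the convex functions $\mu_i(\tilde f(x_i)-\|x_i\|^2/(2\beta))$ and $\mu_i(\tilde g(y_i)-\alpha\|y_i\|^2/2)$. The remainder is quadratic, with Hessian form

$$\|\xi_N\|^2+\sum_{i=1}^N\frac{\mu_i}\beta\|\xi_i\|^2+\sum_{i=2}^N\mu_i\left(\alpha\|W_i\xi_{i-1}\|^2-2\langle\xi_i,W_i\xi_{i-1}\rangle\right).$$

Put $t_i=\|\xi_i\|$ and choose $w_i\in[0,s_i]$ with $\|W_i\xi_{i-1}\|=w_it_{i-1}$. By Cauchy–Schwarz, the form is at least $t^TT(w)t\ge0$. ∎

Part (b) is proved in the Supplementary Material. It turns a negative pivot of $T(w)$ into a chain of neurons with two global minimizers. Copies of the chain are then coupled through weights too small to violate the norm bounds.

**Corollary 2.** *Consider the networks of gain at most $s$, and let*

$$s_*=\frac1{\beta+\sqrt{\beta(\beta-\alpha)}}.$$

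*If $s\le s_*$, case (a) holds at every depth. If $s>s_*$, case (b) holds at every sufficiently large depth. When $\alpha=0$, case (a) holds if $2\beta s\cos\frac\pi{N+1}\le1$, and case (b) holds if $2\beta s\cos\frac\pi N>1$.*

*Proof.* Rescaling $t_i$ and $w_i$ turns (5) into

$$\frac{t_N^2}{\mu_N}+\sum_i \frac{t_i^2}\beta+\sum_{i\ge2}\left(\alpha w_i^2t_{i-1}^2-2w_it_{i-1}t_i\right),\qquad w_i\in[0,s].$$

The number $s_*$ is the smallest positive root of $q(s)=1/\beta-2s+\alpha s^2$, and it is a simple root.

If $s\le s_*$, then $\alpha s<1$. Using $2w_it_{i-1}t_i\le st_i^2+w_i^2t_{i-1}^2/s$, the form is at least $q(s)\|t\|^2\ge0$.

If $s>s_*$, pick $w\le s$ with $q(w)<0$. At $w_i=w$ and $t=(1,\dots,1,0)$, the form equals $(N-1)q(w)+2w$, which is negative for large $N$.

For $\alpha=0$, the worst case is $w_i=s$. The path on $k$ vertices has largest adjacency eigenvalue $2\cos\frac\pi{k+1}$. Take $k=N$ for (a), and $k=N-1$ with $t_N=0$ for (b). ∎

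**Table 1.** Critical gains at large depth. The last column assumes equal $\mu_i$.

| Activation | $\alpha$ | $\beta$ | LPOM | Best possible penalty |
|---|---|---|---|---|
| ReLU, tanh, softplus, standard ELU | $0$ | $1$ | $1/2$ | $1$ |
| sigmoid | $0$ | $1/4$ | $2$ | $4$ |
| leaky ReLU | $\alpha$ | $1$ | $1/(1+\sqrt{1-\alpha})$ | $1$ |

In our notation, Theorem 2 of Li, Fang, and Lin (2018) requires $\rho=\beta^2(\mu_i/\mu_{i-1})\||W_i|^T|W_i|\|_\infty<1$. For $\alpha=0$, the bound $\rho\le1/4$ in all layers gives joint convexity, and any larger bound admits NP-hard instances at large depth. Their comparisons with SGD on MNIST and CIFAR-10 use ReLU, $N=4$ and equal $\mu_i$. In that setting the critical norm lies between $0.618$ and $0.708$.

## 4 Shifted LPOM

### Reformulation by a Shift

When $\alpha=0$, only the curvature of $\tilde f$ offsets the cross terms $-\langle x_i,W_ix_{i-1}\rangle$. We can add curvature without changing the zero set of the penalty. For $0\le\theta<1/\beta$, define

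$$\tilde f_\theta(x)=\tilde f(x)-\tfrac\theta2x^2,\qquad \tilde g_\theta=\tilde f_\theta^{\,*},\qquad \psi=\tilde g_\theta'.$$

Since $\tilde f_\theta$ is $(1/\beta-\theta)$-strongly convex, $\psi$ is non-decreasing and Lipschitz with constant $\beta_\theta=\beta/(1-\theta\beta)$. The value $\psi(z)$ is the fixed point of the contraction $v\mapsto\phi(z+\theta v)$. Hence $x=\phi(y)$ if and only if $x=\psi(y-\theta x)$. Applying the construction (2) to this second equation gives

$$B_\theta(x,y)=\tilde f(x)+\tfrac\theta2x^2-xy+\tilde g_\theta(y-\theta x). \tag{6}$$

Write $F_\theta=F_{B_\theta}$, so that $F_0=F$. For ReLU, $\psi(z)=z_+/(1-\theta)$ and

$$B_\theta(x,y)=\frac{1+\theta}2x^2-xy+\frac{(y-\theta x)_+^2}{2(1-\theta)},\qquad x\ge0 .$$

**Theorem 3.** *Let $0\le\theta<1/\beta$.*

*(a) $B\le B_\theta\le B/(1-\theta\beta)$. In particular, $B_\theta(x,y)=0$ if and only if $x=\phi(y)$.*

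*(b) For arbitrary weights, $F_\theta$ is convex in each $x_i$ and in each $(W_i,b_i)$. On its domain, $B_\theta$ is $\beta_\theta$-smooth in $y$.*

*(c) If the gain is at most $(1/\beta+\theta)/2$, then $F_\theta$ is jointly convex in $x$, at every depth.*

*Proof.* Expanding the conjugate in (6), for $x\in\operatorname{dom}\tilde f$ we get

$$B_\theta(x,y)=\sup_v\left\{B(x,y)-B(v,y)+\tfrac\theta2(x-v)^2\right\}.$$

The choice $v=\phi(y)$ gives the lower bound in (a). For the upper bound, put $P=\sqrt{B(x,y)}$, $R=\sqrt{B(v,y)}$ and $k=\theta\beta$. By (3), $\frac\theta2(x-v)^2\le k(P+R)^2$. The maximum of $P^2-R^2+k(P+R)^2$ over $R$ is $P^2/(1-k)$.

Part (b) can be read off (6), because $\tilde g_\theta$ is convex and $\beta_\theta$-smooth.

For (c), the terms $\tilde g_\theta(y_i-\theta x_i)$ and $\tilde f(x_i)-\|x_i\|^2/(2\beta)$ are jointly convex in $x$. At gain $s$, the remaining quadratic has Hessian form at least $(1/\beta+\theta-2s)\|\xi\|_\mu^2$. ∎

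### Optimality of the Shift

For $1/2\le\beta s<1$, choose $\theta=2s-1/\beta$. On every network of gain at most $s$, Theorem 3 then gives a convex function with

$$F\le F_\theta\le\frac{F}{2-2\beta s}. \tag{7}$$

So a minimizer of $F_\theta$ approximates the LPOM activation update within this factor, even where that update is NP-hard. For ReLU the factor cannot be lowered by any convex function, whether or not it comes from a penalty.

**Theorem 4.** *Let $\phi$ be ReLU, $\mu_i=\mu$ and $1/2\le s<1$. For each $N$ there is a network of width one and gain $s$ such that any convex $G$ with $F\le G\le KF$ has*

$$K\ge\frac{\mu N(1-s)}{2\mu(N-1)(1-s)^2+\mu(3/2-s)+1/2}.$$

*The right-hand side tends to $1/(2-2s)$ as $N\to\infty$.*

*Proof.* Take $x_0=L=0$, $W_i=s$ and $b_i=-(1-s)$. Then $F(0)=0$, and $F(\mathbf 1)$ is the denominator above. For small $\lambda>0$, all pre-activations at $x=\lambda\mathbf 1$ are at most $-(1-s-s\lambda)<0$. Therefore

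$$\mu N\lambda(1-s-s\lambda)\le F(\lambda\mathbf 1)\le G(\lambda\mathbf 1)\le\lambda KF(\mathbf 1).$$

Divide by $\lambda$ and let $\lambda\to0$. ∎

The range $s<1/\beta$ cannot be extended past its endpoint either. Let $h:\mathbb R^2\to[0,\infty]$ satisfy the following conditions.

- **(H1)** $h(\phi(y),y)=0$ and $h(x,y)\ge\omega(|x-\phi(y)|)$, where $\omega$ is convex, $\omega(0)=0$, and $\omega>0$ elsewhere.
- **(H2)** For some rational $y_0$ and one choice of sign, $h(\phi(y_0)\pm\delta,y_0)\to0$ as $\delta\downarrow0$.

Condition (H2) excludes the hard constraint, under which there is nothing to optimize. The penalties $B$, $B_\theta$, $(x-\phi(y))^2$ and $|x-\phi(y)|$ all qualify. No convexity of $h$ is assumed.

**Theorem 5.** *Let $h$ satisfy (H1) and (H2), let $\mu_i=\mu$, and let $s>1/\beta$. For every $A>1$ and every sufficiently large $N$, it is NP-hard to approximate $\inf F_h$ within a factor $A$ on networks with $\|W_i\|_2\le s$. Moreover, $F_h$ is nonconvex for one such network.*

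The proof is in the Supplementary Material.

## 5 Solving the Activation Update

Write $F_\theta=\sum_i\mu_i\tilde f(x_i)+S(x)$, where $S$ is the smooth function on the whole space given by the loss and the other terms of (6). For gain at most $s$, set

$$\Lambda=\beta\left(\frac1{\mu_N}+\theta+2s+\beta_\theta(s+\theta)^2\right),\qquad \eta=\frac1{1+\Lambda}.$$

**Algorithm 1.** Initialize $u^0$ with the pre-activations of the forward pass. For $t=0,1,\dots$, do the following in all layers in parallel.

1. Set $x_i^t=\phi(u_i^t)$.
2. Set $y_i=W_ix_{i-1}^t+b_i$ and $r_i=\psi(y_i-\theta x_i^t)-x_i^t$.
3. Set $u_i^{t+1}=(1-\eta)u_i^t+\eta\left(y_i+\theta r_i-\frac{\mu_{i+1}}{\mu_i}W_{i+1}^Tr_{i+1}\right)$. For $i=N$, replace the last term in the bracket by $-(x_N^t-L)/\mu_N$.

With $\theta=0$ and $\eta=1$, this is the LPOM fixed-point iteration run on all layers at once. It uses no derivative of $\phi$ or $\psi$.

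**Theorem 6.** *Suppose that $S+\frac{1-\sigma}{2\beta}\|x\|_\mu^2$ is convex for some $\sigma\in[0,1]$. Then for $t\ge1$,*

$$F_\theta(x^t)\le\left(1+C_1(1+\Lambda)\min\{1/t,\,(1-\eta\sigma)^t\}\right)\min F_\theta,$$

*where $C_1=(1+s\sqrt{\beta C_0/2})^2$. If $\beta s<1$, we may take $C_1=(1-\beta s)^{-2}$.*

The proof of Theorem 1(a) verifies the hypothesis with $\theta=\sigma=0$. The proof of Theorem 3(c) verifies it with $\sigma=\min\{1,1+\theta\beta-2\beta s\}$. So for every $s<1/\beta$, a suitable shift gives linear convergence at a rate independent of depth and width. The proof of Theorem 6 is also in the Supplementary Material.

## 6 Conclusions

With equal penalty parameters and unbounded depth, the activation update of LPOM has three regimes. It is convex for $s\le s_*$. For $s_*<s<1/\beta$, it can be approximated within a constant factor, but not within every factor above one unless P = NP. For $s>1/\beta$, no constant factor is achievable unless P = NP.

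Shifting the penalty makes the whole middle regime convex, and no penalty satisfying (H1) and (H2) reaches the third. The price of the shift is the larger smoothness constant $\beta_\theta$ in the weight update. We have not tested its effect on training. We also leave open the best polynomial-time factor in the middle regime and the complexity at $s=1/\beta$ for general penalties.

## Supplementary Material

### Proof of Theorem 1(b)

We use the hardness of Max-Cut in the following form (Berman and Karpinski 1999; Alimonti and Kann 2000). For a graph $G$ on $n$ vertices with maximum degree three, let $\mathrm{OPT}(G)$ be the least number of edges left uncut by a bipartition. For some $\varepsilon_0>0$, it is NP-hard to estimate $\mathrm{OPT}(G)$ within $\varepsilon_0n$.

We also use an elementary fact. If $U$ is convex and $U(v+\xi)=U(v)+p\xi+\frac d2\xi^2+o(\xi^2)$ with $d>0$, then

$$U^*(p+\zeta)=U^*(p)+v\zeta+\frac{\zeta^2}{2d}+o(\zeta^2). \tag{8}$$

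Indeed, $\xi\mapsto\zeta\xi-(U(v+\xi)-U(v)-p\xi)$ is concave, vanishes at $0$, and is negative at $|\xi|=4|\zeta|/d$ for small $\zeta\neq0$. So its supremum is taken over $\xi=O(\zeta)$, where the expansion applies. In particular, if $\phi'(u)=a>0$, then $\tilde f$ has such an expansion at $\phi(u)$ with slope $u$ and curvature $1/a$.

**Step 1: a chain with two minimizers.** By assumption, some $T(w)$ has a negative eigenvalue. This is an open condition in $w$, $\alpha$ and $\beta$. The numbers $\alpha$ and $\beta$ are the essential infimum and supremum of $\phi'$. So we can choose differentiability points $u^-,u^+$ with slopes $\alpha'$ and $\beta'>0$, and weights $0<w_i<s_i$, such that the matrix $T'$ built from $\alpha',\beta',w$ has a negative eigenvalue.

Each trailing principal minor of $T'$ is a polynomial in $w$ that is nonzero at $w=0$. After perturbing $w$, none of them vanishes. The pivots

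$$d_N=\frac{\mu_N}{\beta'}+1,\qquad d_i=\frac{\mu_i}{\beta'}+\mu_{i+1}\alpha'w_{i+1}^2-\frac{\mu_{i+1}^2w_{i+1}^2}{d_{i+1}}$$

are then all nonzero, and at least one is negative.

Put $v=\phi(u^+)$ and $b_i=u^--w_iv$. Consider a chain with one neuron in each of the layers $k,\dots,N$, with linear terms added to its energy:

$$E(x)=\mu_kB(x_k,0)+\sum_{i>k}\mu_iB(x_i,w_ix_{i-1}+b_i)+\tfrac12(x_N-L)^2+\sum_{i=k}^{N-1}\tau_ix_i .$$

By (4), $E$ grows at least quadratically. Its minimum over $x_{k+1},\dots,x_N$ is $U_k(x_k)$, where $U_N(x)=\mu_N\tilde f(x)+\frac12(x-L)^2$ and

$$U_i(x)=\mu_i\tilde f(x)+\mu_{i+1}\tilde g(y)-U_{i+1}^*(\mu_{i+1}y)+\tau_ix,\qquad y=w_{i+1}x+b_{i+1}.$$

Each $U_i$ is lower semicontinuous and grows at least quadratically, so each $U_i^*$ is finite.

Choose $L$ so that $U_N$ has slope $\mu_Nu^-$ at $v$. Its curvature there is $d_N$. Suppose that $U_{i+1}$ is convex, with slope $\mu_{i+1}u^-$ and curvature $d_{i+1}$ at $v$. Then $d_{i+1}>0$. Since $x=v$ gives $y=u^-$, (8) shows that $U_i$ has a second-order expansion at $v$ with curvature $d_i$. Choose $\tau_i$ to make its slope $\mu_iu^-$, and continue.

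Some pivot is negative, so this process reaches an index $k\le N-1$ for which $U_k$ is nonconvex. Fix that $k$. Linear terms do not affect convexity, so the chain without them proves the nonconvexity claim. The layers below $k$ consist of one disconnected neuron each, which costs nothing at the optimum.

Now take a point at which $U_k$ lies strictly above its convex envelope, between two points of its domain. Change $\tau_k$ so that the envelope is minimized at this point. The minimizers of the envelope form the convex hull of the compact set of minimizers of $U_k$. So that set has a gap: $U_k$ has minimizers $m\pm r$, with $r>0$, and none strictly between them.

Put $z=(x_k-m)/r$ and $\bar E=E-\min E$. Then $\bar E$ has zeros with $z=1$ and with $z=-1$. For each $\varepsilon>0$, it is bounded away from zero on $|z|\le1-\varepsilon$. Hence, for all sufficiently small $\kappa\in(0,1]$,

$$\bar E(x)\ge12\kappa\left((1-|z|)_+-\varepsilon\right)\quad\text{for all }x. \tag{9}$$

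**Step 2: linear and quadratic terms from small weights.** Choose $u_0$ with $\phi'(u_0)=a>0$, put $v_0=\phi(u_0)$, and fix $0<\nu<\min_is_i$. For $i<N$, a *column* consists of one new neuron in each of the layers $i+1,\dots,N$. The first has pre-activation $u_0+t$. Each later one has pre-activation $u_0+\nu(x'-v_0)$, where $x'$ is the previous activation. The last has label $v_0$.

Let $e_i(t)\ge0$ be the minimum energy of the column. We have $e_i(0)=0$, and $\sqrt{e_i}$ is Lipschitz by (3). So $e_i(t)=O(t^2)$, and by (3) again all minimizing activations are $v_0+O(t)$. By (8),

$$B(v_0+\xi,u_0+\zeta)=\frac{(\xi-a\zeta)^2}{2a}+o(\xi^2+\zeta^2).$$

Therefore $e_i(t)=c_it^2+o(t^2)$, where $c_it^2$ is the minimum of the resulting quadratic energy. We have $c_i>0$, because for $t\ne0$ the conditions $\xi_{i+1}=at$, $\xi_j=a\nu\xi_{j-1}$ and $\xi_N=0$ are incompatible. As $e_i$ is locally Lipschitz and not constant, it has a derivative $p_i\ne0$ at some point $t_i$.

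To realize the term $\tau_ix_i$, attach $M$ columns to the neuron $x_i$, each with input $t_i+\tau_ix_i/(p_iM)$. As $M\to\infty$, their total minimum energy is

$$Me_i(t_i)+\tau_ix_i+o(1),$$

uniformly for bounded $x_i$. Since $\sqrt{e_i}$ is Lipschitz, it is also at least $Me_i(t_i)-C|x_i|$ everywhere, with $C$ independent of $M$.

Let $\bar E_M$ be the energy of the chain with these columns in place of the linear terms, minus the constant $a_M=\min E+M\sum_ie_i(t_i)$. Then $\bar E_M=\bar E+o(1)$ uniformly on bounded subsets of the domain. By (4), $\bar E_M\ge12$ outside a ball that does not depend on $M$.

**Step 3: the reduction.** Given $G$, use one copy of the chain, with its columns, for each vertex. For each edge $\{j,l\}$, attach $M$ further columns to layer $k$, each with input $\sqrt{\kappa/(c_kM)}\,(z_j+z_l)$. Their total minimum energy is nonnegative. It equals $\kappa(z_j+z_l)^2+o(1)$, uniformly on bounded sets.

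Every row sum of $|W_{i+1}|^T|W_{i+1}|$ is $0$, or $\nu^2$, or at most

$$w_{i+1}^2+\frac{\tau_i^2}{p_i^2M}+\frac{6\kappa}{c_kr^2}.$$

Set $\varepsilon=\varepsilon_0/5$, then take $\kappa$ small, and then $M$ large. All row sums are then strictly below $s_{i+1}^2$. This also bounds $\|W_{i+1}\|_2^2$.

Placing each chain at its zero with $z=\pm1$, according to an optimal cut, gives

$$\min F\le a_Mn+4\kappa\,\mathrm{OPT}(G)+o(1)n .$$

Conversely, take any activations and cut $G$ by the signs of the $z_j$. A chain outside the ball has $\bar E_M\ge12\kappa$, which pays $4\kappa$ for each of its edges. For an edge with both chains inside the ball, we use

$$(z_j+z_l)^2\ge4\cdot\mathbf 1[\text{the edge is uncut}]-4(1-|z_j|)_+-4(1-|z_l|)_+ .$$

Each vertex meets at most three edges, so (9) pays for the negative terms up to $12\kappa\varepsilon$ per vertex. For a large constant $M$ we conclude that

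$$\left|\min F-a_Mn-4\kappa\,\mathrm{OPT}(G)\right|\le13\kappa\varepsilon n. \tag{10}$$

**Step 4: rational data.** The network has $O(n)$ neurons and bounded fan-in and fan-out. Its parameters come from a finite set that does not depend on $G$. Round its nonzero parameters to rationals with error at most $\varepsilon'$. For small $\varepsilon'$ the strict norm bounds persist.

By (4), the minimizers before and after rounding have norm $O(\sqrt n)$. At these points, rounding changes the pre-activations and the label by $O(\varepsilon'\sqrt n)$. By (3), it changes $\sqrt{\min F}$ by $O(\varepsilon'\sqrt n)$, and hence $\min F$ by $O(\varepsilon'n)$. So (10) holds with $14$ in place of $13$.

Finally, $\min F=O(n)$. For a small enough constant $\delta$, a $(1+\delta)$-approximation of $\min F$ therefore determines $\mathrm{OPT}(G)$ within $\varepsilon_0n$. ∎

### Proof of Theorem 5

We use two published results.

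- For some $\varepsilon_1>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates an $\varepsilon_1$ fraction of the clauses, even when each variable occurs in five clauses (Feige 1998).
- If $\phi$ is continuous and not a polynomial, then functions $\Theta(t)=c_0+\sum_jc_j\phi(\langle a_j,t\rangle+d_j)$ approximate any continuous function uniformly on compact sets (Leshno et al. 1993).

Our $\phi$ is Lipschitz and not affine, so it is not a polynomial. We call such a function $\Theta$, with rational coefficients, a *test*.

**Step 1: tests.** Choose a rational $u_0$ with

$$\Delta=\min\{\phi(u_0+\tfrac12)-\phi(u_0),\ \phi(u_0)-\phi(u_0-\tfrac12)\}>0,$$

and put $c_*=\min\{\Delta^2/18,\ \mu\,\omega(\Delta/3)\}$. Let $0<\varepsilon\le\min\{1/4,\Delta/3\}$.

Take a rational $\lambda\ge1/\Delta$ and a large rational $R\ge2$. Rounding the constant term of $\lambda(\phi(u_0+t/R)-\phi(u_0))$ gives a *guard test*. Its absolute value is at most $\varepsilon$ for $|t|\le2$, and at least $3/4$ for $|t|\ge R$.

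Next choose a *clause test* within $\varepsilon$ of $\min\{1,(1-\max(t_1,t_2,t_3))_+\}$ on $[-R,R]^3$.

**Step 2: modules.** A module for a test $\Theta$ occupies layers $N-1$ and $N$. It has $M_1$ copies of each hidden unit of $\Theta$. It has one output neuron, whose pre-activation is $u_0+\Theta$, computed from the averages of these copies. The label is a rational within $\varepsilon$ of $\phi(u_0)$.

If $|\Theta(t)|\le\varepsilon$, the forward pass of the module costs at most $(\beta+1)^2\varepsilon^2/2$.

If $|\Theta(t)|\ge3/4$ and $M_1$ is large, every setting of the module costs at least $c_*$. To see this, let $\chi=1/(4\sum_{j\ge1}|c_j|)$ and distinguish two cases.

- The average of some unit's copies differs from its forward value by more than $\chi$. By (H1) and Jensen's inequality, this costs at least $\mu M_1\omega(\chi)\ge c_*$.
- Otherwise, the output pre-activation $y$ satisfies $|y-u_0|\ge1/2$. So $\phi(y)$ is at least $2\Delta/3$ from the label. The output activation is then at least $\Delta/3$ from the label or from $\phi(y)$, which costs at least $c_*$.

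**Step 3: amplifiers.** Choose a rational $w\in(1/\beta,s]$ and $\beta'\in(1/w,\beta)$. Some interval has a difference quotient above $\beta'$. Let $p$ minimize $\phi(u)-\beta'u$ on that interval. Then $p$ is not its right endpoint. By monotonicity, there is $r>0$ with

$$\phi(p+t)-\phi(p)\ge\min\{\beta't,r\}\qquad\text{for all }t\ge0.$$

An *amplifier* is a chain of width one in layers $1,\dots,N-2$. Its first neuron has pre-activation $y_0$. Consider the two values $\phi(y_0)$ and $\phi(y_0)\pm\delta$ for this neuron, and propagate both exactly. Give each later neuron weight $w$, and choose its bias so that the smaller incoming value has pre-activation $p$.

The distance between the two values obeys $\delta_{i+1}\ge\min\{\beta'w\delta_i,r\}$. Since $\beta'w>1$, for any $\delta>0$ the two outputs differ by at least $r$ once $N$ is large enough. After the biases are rounded to rationals, they differ by at least $r/2$. Hence some rational affine map of slope at most $7/r$ in absolute value sends one output into $[-2,-1]$ and the other into $[1,2]$.

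**Step 4: the network.** Given a formula with $m$ clauses, give each variable $j$ its own $M_0$ amplifiers. Let $t_j$ be the affine map applied to the average of their outputs. Add a guard module on each $t_j$. For each clause, add a clause module on the three values $\pm t_j$, with signs given by its literals.

We bound the norms using $\|W\|_2^2\le\|W\|_1\|W\|_\infty$. With $C$ depending only on the tests and $r$,

$$\|W_N\|_2^2\le C/M_1,\qquad \|W_{N-1}\|_2^2\le CM_1/M_0 .$$

Take $M_1$ and then $M_0$ large enough that both norms are at most $s$. The amplifier layers have norm at most $w\le s$. Neither $M_1$ nor $M_0$ depends on $\delta$ or $N$. By (H2), we can now choose $\delta$ with $\mu M_0h(\phi(y_0)\pm\delta,y_0)\le\varepsilon^2$. Finally, take any $N$ large enough for Step 3. The network has size $O(m)$.

**Step 5: the gap.** Suppose the formula is satisfiable. Set the first neuron of each amplifier so that $t_j\in[1,2]$ for true variables and $t_j\in[-2,-1]$ for false ones, and propagate exactly. Every test then has absolute value at most $\varepsilon$. So $\inf F_h\le C'\varepsilon^2m$, where $C'$ depends only on $\beta$.

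Suppose instead that every assignment violates $\varepsilon_1m$ clauses. Take any activations, and call variable $j$ true when $t_j>0$. Consider a violated clause. If one of its variables has $|t_j|>R$, then that variable's guard module costs at least $c_*$. Otherwise its clause test is at least $3/4$, and its own module costs at least $c_*$. Each guard is charged at most five times, so $\inf F_h\ge c_*\varepsilon_1m/5$.

The constant $c_*$ does not depend on $\varepsilon$. For small $\varepsilon$, the ratio of the two bounds exceeds $A$.

For nonconvexity, use one variable and one test within $\varepsilon$ of $\min\{1,2(1-|t|)_+\}$ on $[-2,2]$. The two amplifier settings give two points of cost $O(\varepsilon^2)$. Their midpoint has $|t|\le1/2$, so it costs at least $c_*$. ∎

### Proof of Theorem 6

Define $D_t(x)=\sum_i\mu_iB(x_i,u_i^t)$ and $p_i^t=\mu_iu_i^t+\nabla_iS(x^t)$. Differentiating (6) shows that step 3 of Algorithm 1 is $\mu_i(u_i^{t+1}-u_i^t)=-\eta p_i^t$.

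Since $x^t=\phi(u^t)$, the function $D_t$ is the Bregman distance of $\sum_i\mu_i\tilde f(x_i)$ from $x^t$. By (3), $D_t(x)\ge\|x-x^t\|_\mu^2/(2\beta)$. By the choice of $\Lambda$, the function $\frac\Lambda{2\beta}\|x\|_\mu^2-S$ is convex. Together with the hypothesis on $S$, this gives, for all $x$ in the domain,

$$\sigma D_t(x)\le F_\theta(x)-F_\theta(x^t)-\langle p^t,x-x^t\rangle\le D_t(x)/\eta. \tag{11}$$

Direct expansion gives

$$D_t(x)-D_t(x^{t+1})-D_{t+1}(x)=\eta\langle p^t,x^{t+1}-x\rangle .$$

Apply the upper bound in (11) at $x^{t+1}$, then this identity, and then the lower bound in (11) at $x$. The result is

$$\eta\left(F_\theta(x^{t+1})-F_\theta(x)\right)+D_{t+1}(x)\le(1-\eta\sigma)D_t(x). \tag{12}$$

Taking $x=x^t$ shows that the objective does not increase. Now let $x=x^*$ be a minimizer, which exists by (4) because $F_\theta\ge F$. Iterating (12) gives the geometric bound below, and summing it gives the $1/t$ bound:

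$$F_\theta(x^t)-F_\theta(x^*)\le(1+\Lambda)\min\{1/t,(1-\eta\sigma)^t\}\,D_0(x^*).$$

It remains to bound $D_0(x^*)$. The pre-activations $y^*$ at $x^*$ satisfy $\|y^*-u^0\|_\mu\le s\|x^*-\bar x\|_\mu$. By (3), (4) and $F\le F_\theta$,

$$\sqrt{D_0(x^*)}\le\sqrt{F(x^*)}+s\sqrt{\beta/2}\,\|x^*-\bar x\|_\mu\le\sqrt{C_1F_\theta(x^*)} .$$

Substituting this into the previous display proves the theorem. ∎
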